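\documentclass{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\ham}{\operatorname{ham}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{An exact characterization of local medians of persistence diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A median of a population of persistence diagrams minimizes the average $1$-Wasserstein distance to its members. For populations of odd size, Turner gave a necessary condition and a separate sufficient condition for a diagram to be a local minimum of this cost. We give one condition that is both necessary and sufficient, for any number of finite diagrams with arbitrary weights: no elementary move is supported by a weighted majority. The largest vote determines the exact slope of the cost and can be computed in polynomial time. We then show that finding a local minimum is PLS-complete, even with equal weights, and that the global median of any fixed number of diagrams has a polynomial-time approximation scheme.
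\end{abstract}

\section{Introduction}

Topological data analysis describes a data set through the homology classes that appear and disappear as a scale parameter varies. The result is recorded as a persistence diagram. When a study produces many diagrams, one would like a single diagram to represent them. The median is a natural choice because it resists outliers.

Turner \cite{T} defined the median as a minimizer of the average distance in the metric $d_1$. This cost has local minima that are not global, and the main results of \cite{T} concern them. For an odd number of equally weighted diagrams, Theorem 10 there gives a necessary condition for a local minimum. Theorem 11 gives a different, sufficient condition when the diagrams are finite. The sufficient condition ranges over all tuples of optimal matchings, and there can be exponentially many of these. Our aim is to close the gap between the two conditions and to determine how much can be computed.

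In section 2 we recall the metric and express it through overlaps of intervals.

In section 3 we characterize the local minima. Each member of the population votes on elementary moves of a candidate $Y$, which shift one endpoint or insert one short interval. Let $V(Y)$ be the largest vote that any move receives. For finite diagrams, with any population size and any weights, our main result (Theorem \ref{thm:main}) says that $Y$ is a local minimum if and only if $V(Y)\le 1/2$. More precisely, the least slope of the cost at $Y$ equals $1-2V(Y)$. Computing $V(Y)$ takes one assignment problem per diagram. We also extend the slope formula to probability distributions and show that the diagrams must be assumed finite.

In section 4 we turn from recognizing local minima to finding them. The criterion gives a pseudo-polynomial descent algorithm. We prove that the problem is PLS-complete, so it has no polynomial-time algorithm unless every problem in PLS has one.

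In section 5 we consider the global median, which \cite{T} computes by enumerating all groupings of the points. For $N$ diagrams with $n$ points in total we approximate its cost within a factor $1+\varepsilon$ in time $(n/\varepsilon)^{O(N/\varepsilon)}$, up to a polynomial in the input length.

\subsection{Related work}

Fr\'echet means of diagrams were introduced in \cite{MMH}. Their local minima were characterized in \cite{TMMH}, and they can be arbitrarily far from optimal in cost \cite{LCO}. Needham and Weighill \cite{NW} study local barycenters of point sets of fixed size. Sisouk, Tanguy, Delon and Tierny \cite{SDT} give a fixed-point method for barycenters of diagrams with exponent greater than one. It does not cover exponent one in general and does not guarantee a local minimum. Higashikawa et al.\ \cite{H} give hardness results and $2$-approximations for center diagrams. One step in our characterization, passing from the optimal matchings of a nearby diagram to those of $Y$, is a quantitative form of a step in Turner's proof of sufficiency.

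If points may carry fractional mass then the median problem is convex. Optimality conditions \cite{CCE} and polynomial algorithms in fixed dimension \cite{AB} are known for probability measures, but the minimizers need not be multisets of points. For three diagrams of equal size far from the diagonal, our problem is three-dimensional assignment with Manhattan perimeter costs. This is NP-hard \cite{CKW} and has a $4/3$-approximation \cite{CS}. Our approximation scheme uses the shifted dissections of \cite{A,ARR}. Its closest precedent is Cohen-Addad's scheme for capacitated $k$-median in the plane \cite{CA}, which also reduces the flows across a cell boundary to polynomially many possibilities.

The class PLS is due to Johnson, Papadimitriou and Yannakakis \cite{JPY}. Geometrically decreasing weights are a standard way to make local optima evaluate a circuit \cite{SY}, and PLS-completeness is known for some Euclidean clustering heuristics \cite{MMRS}. The particular difficulty for the median is that each diagram contributes a slope of $\pm1$, however large its coordinates are.

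\section{The space of persistence diagrams}

\subsection{Diagrams, matchings and overlaps}

A \emph{bar} is a point $x=(a,b)\in\R^2$ with $a<b$. We also regard it as an open interval of length $|x|=b-a$. A \emph{diagram} is a countable multiset $X$ of bars with $\|X\|=\sum_{x\in X}|x|<\infty$. It is \emph{finite} if its number of bars $\#X$ is finite.

A \emph{matching} between $Y$ and $X$ pairs some bars of $Y$ bijectively with some bars of $X$. Its cost is the sum of $\|y-x\|_1$ over the pairs, plus the lengths of all unmatched bars. The infimum of the cost is the metric $d(Y,X)$, called $d_1$ in \cite{T}. Given diagrams $X_1,\dots,X_N$ and positive weights $w_i$ summing to one, put
\[F(Y)=\sum_{i=1}^N w_i\,d(Y,X_i).\]
A \emph{median} is a global minimum of $F$. Local minima are taken with respect to $d$, in the space of all diagrams.

Turner also allows finitely many points with an infinite coordinate. These contribute independent summands to $F$ \cite[Lemma 2]{T}. Each such summand has the form $\sum_i w_i\sum_j|a_{ij}-y_j|$, with the finite coordinates in sorted order. This is a convex function of the sorted vector $(y_j)$, so its local minima are the sorted vectors of weighted medians. We can therefore leave these points out.

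The \emph{overlap} of a matching $M$ is $\ov(M)=\sum_{(y,x)\in M}|y\cap x|$. Let $W(Y,X)$ be its supremum. Then
\begin{equation}\label{eq:overlap}
d(Y,X)=\|Y\|+\|X\|-2W(Y,X).
\end{equation}
Indeed, separating a pair of disjoint bars preserves the overlap and does not increase the cost, while intersecting bars satisfy $\|y-x\|_1=|y|+|x|-2|y\cap x|$. This form of the metric goes back to \cite{CZCG}; see also \cite{BSS}.

We call $M$ \emph{optimal} if $\ov(M)=W(Y,X)$. Optimal matchings exist \cite[proof of Proposition 3]{T}. With our definition they may contain pairs of zero overlap, which matters when two bars touch at an endpoint.

\subsection{Reduction to the endpoints of the data}

When the $X_i$ are finite, $n$ will denote their total number of bars and $E$ the set of their endpoints.

\begin{lemma}\label{lem:snap}
Let the $X_i$ be finite. For every diagram $Z$ there is a diagram $Z'$ with at most $n$ bars and all endpoints in $E$ such that $F(Z')\le F(Z)$. For finite rational input it can be found in polynomial time. In particular, some median has this form.
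\end{lemma}
\begin{proof}
Fix an optimal matching from $Z$ to each $X_i$, and delete the bars that are unmatched in all of them. At most $n$ bars remain. Keep the matchings fixed, so that \eqref{eq:overlap} gives an upper bound on $F$ as the bars move. A bar $(a,b)$ with partners $x_i$ (possibly empty) contributes $g(b)-g(a)$ to this bound, where $g'=1-2\sum_i w_i\mathbf 1_{x_i}$. Delete the bar if its contribution is nonnegative. Otherwise replace it by a minimizer of $g(b)-g(a)$ over $a\le b$. We can take $a,b\in E$, because $g$ is piecewise linear with breakpoints in $E$ and is increasing outside $[\min E,\max E]$.
\end{proof}

\section{Characterizing the local minima}

\subsection{Elementary moves and their votes}

We say that $(a,b)$ \emph{covers} $t^+$ if $a\le t<b$, and that it covers $t^-$ if $a<t\le b$.

\begin{defn}
A diagram $Y$ has three kinds of \emph{moves}. A diagram $X$ \emph{supports} a move if some optimal matching between $Y$ and $X$ has the property listed with it.
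\begin{itemize}
\item \emph{Extend} a bar $y=(a,b)\in Y$ at $\tau\in\{a^-,b^+\}$. The bar $y$ is matched to a bar covering $\tau$.
\item \emph{Trim} a bar $y=(a,b)\in Y$ at $\tau\in\{a^+,b^-\}$. The bar $y$ is unmatched, or its partner does not cover $\tau$.
\item \emph{Insert} a bar at $t^+$, where $t\in\R$. Some unmatched bar of $X$ covers $t^+$.
\end{itemize}
Write $\chi_X(\mu)=1$ if $X$ supports the move $\mu$, and $\chi_X(\mu)=0$ otherwise. The \emph{vote} for $\mu$ is $v(\mu)=\sum_i w_i\chi_{X_i}(\mu)$, and $V(Y)=\max_\mu v(\mu)$.
\end{defn}

Different moves may be supported through different optimal matchings. Applying $\mu$ with size $h$ means shifting the chosen endpoint outwards or inwards by $h$, or adding the bar $(t,t+h)$. For a trim we require $h\le |y|$, and $h=|y|$ deletes the bar. We denote the result by $Y^{\mu,h}$. The interval of length $h$ that is added or removed is the \emph{swept segment}. Since $\|Y\|$ changes by exactly $h$, we have $d(Y,Y^{\mu,h})=h$.

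\begin{lemma}\label{lem:upper}
If $X$ supports $\mu$ then $d(Y^{\mu,h},X)=d(Y,X)-h$ for all small $h>0$. Consequently, for all small $h>0$,
\begin{equation}\label{eq:upper}
F(Y^{\mu,h})\le F(Y)+(1-2v(\mu))h.
\end{equation}
For finite $X_i$, \eqref{eq:upper} holds whenever the swept segment has no point of $E$ in its interior.
\end{lemma}
\begin{proof}
Take a matching that witnesses the support. For an insertion, pair the new bar with the unmatched bar covering $t^+$. Choose $h$ so that the partner of the changing bar, if it has one, has no endpoint inside the swept segment. An extension or insertion then increases both $\|Y\|$ and the overlap by $h$. A trim decreases $\|Y\|$ by $h$ and preserves the overlap. By \eqref{eq:overlap} the distance falls by at least $h$. By the triangle inequality no distance changes by more than $h$, which gives the remaining claims.
\end{proof}

For the opposite bound we decompose an arbitrary small perturbation into moves. Let $Y$ be finite and suppose that $\delta=d(Y,Z)$ is less than the length of every bar of $Y$. Fix an optimal matching between $Y$ and $Z$. Each $y\in Y$ has a partner $y'$ that intersects it, since otherwise $\delta\ge|y|$. Call the remaining bars of $Z$ \emph{new}. Then
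\[\delta=\sum_{y\in Y}\|y-y'\|_1+\sum_{z\text{ new}}|z|.\]
Define a measure $\nu_Z$ on the moves of $Y$ as follows. Each endpoint displacement from $y$ to $y'$ places its size as a mass on the corresponding extension or trim. Each new bar $z$ places Lebesgue measure on the insertions at $t^+$ with $t\in z$. The total mass of $\nu_Z$ is $\delta$.

For finite $X$ and $Y$, let $\rho(Y,X)>0$ be the smaller of two numbers. The first is the least distance between distinct endpoints occurring in $X\cup Y$. The second is the least value of $W(Y,X)-\ov(M)$ over non-optimal matchings $M$. An empty minimum is $\infty$.

\begin{lemma}\label{lem:lower}
If $X$ and $Y$ are finite and $d(Y,Z)<\rho(Y,X)$, then
\[d(Z,X)-d(Y,X)\ge\int(1-2\chi_X)\,d\nu_Z.\]
\end{lemma}
\begin{proof}
Let $M'$ be an optimal matching between $Z$ and $X$. Replacing each $y'$ by $y$ and discarding the new bars gives a matching $M$ between $Y$ and $X$. Write $\delta=\delta_++\delta_-$, where $\delta_-$ is the mass of the trims. Then
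\[\ov(M)\ge W(Z,X)-\delta_+\ge W(Y,X)-\delta_--\delta_+.\]
Since $\delta<\rho(Y,X)$, the matching $M$ is optimal.

Now compare \eqref{eq:overlap} for $M$ and for $M'$. A segment swept by an endpoint of $y$ starts at that endpoint and is shorter than $\rho(Y,X)$. It is therefore contained in the partner of $y$ or disjoint from it; we treat a missing partner as empty. An extension of size $h$ contributes $-h$ in the first case and $+h$ in the second. A trim contributes $+h$ in the first case and $-h$ in the second. A new bar $z$ with partner $x$ contributes $\int_z(1-2\cdot\mathbf 1_x(t))\,dt$, and $x$ is unmatched in $M$. Whenever a sign is negative, $M$ witnesses that $X$ supports the corresponding move. Summing proves the lemma.
\end{proof}

\subsection{A necessary and sufficient condition}

\begin{theorem}\label{thm:main}
Let $X_1,\dots,X_N$ be diagrams with arbitrary weights. Every local minimum $Y$ of $F$ satisfies $V(Y)\le1/2$. If the $X_i$ are finite then the following hold.
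\begin{enumerate}
\item For every finite $Y$ and every diagram $Z$ with $d(Y,Z)<\min_i\rho(Y,X_i)$,
\begin{equation}\label{eq:slope}
F(Z)\ge F(Y)+(1-2V(Y))\,d(Y,Z).
\end{equation}
Equality holds for $Z=Y^{\mu,h}$ when $v(\mu)=V(Y)$ and $h$ is small.
\item A diagram $Y$ is a local minimum of $F$ if and only if $V(Y)\le1/2$.
\item A diagram $Y$ is a strict local minimum of $F$ if and only if $V(Y)<1/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first assertion follows from \eqref{eq:upper}. The measure $\nu_Z$ does not depend on $i$, so averaging Lemma \ref{lem:lower} gives
\[F(Z)-F(Y)\ge\int(1-2v)\,d\nu_Z\ge(1-2V(Y))\,d(Y,Z).\]
Together with \eqref{eq:upper} this proves (1).

Suppose that $V(Y)\le1/2$, and fix an optimal matching to each $X_i$. If $Y$ had more than $n$ bars, one of them would be unmatched in all of these matchings, and trimming it would have vote $1$. So $Y$ is finite and (1) applies. It shows that $Y$ is a local minimum, which is strict when $V(Y)<1/2$. When $V(Y)=1/2$, the equality case shows that the minimum is not strict.
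\end{proof}

For an odd number of equal weights no vote equals $1/2$. In this setting, which is that of \cite{T}, every local minimum is therefore strict and satisfies $F(Z)\ge F(Y)+d(Y,Z)/N$ nearby. If $Y$ and the $X_i$ have integer coordinates then $\rho\ge1$, so this inequality holds on the whole open unit ball about $Y$.

Two examples show how the theorem differs from the conditions of \cite{T}. Those conditions ask that each point of $Y$ be the median of its selection of partners, where this median may be the diagonal. First, let $X_1=X_2=X_3=\{(0,1)\}$. The empty diagram satisfies the necessary condition of \cite[Theorem 10]{T}, but inserting at $0^+$ has vote $1$. Second, take equal weights and
\begin{equation}\label{eq:example}
Y=X_1=\{(0,10)\},\qquad X_2=\{(0,1)\},\qquad X_3=\{(9,10)\}.
\end{equation}
The optimal matchings are unique. Each trim has one supporter and the other moves have none, so $Y$ is a strict local minimum. However, the median of the selection is the diagonal, which has total cost $12$ against $18$ for the point $(0,10)$. Thus the hypothesis of \cite[Theorem 11]{T} is not necessary. The example also shows that in \cite[Theorem 10]{T} the median of such a selection must be read as the off-diagonal candidate of \cite[Proposition 7]{T}. This correction does not affect the conclusions there about global medians.

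The slope formula extends from populations to distributions.

\begin{corollary}
Let $X$ be a random finite diagram with $\mathbb E\|X\|<\infty$. Put $F(Y)=\mathbb E\,d(Y,X)$ and $V(Y)=\sup_\mu\mathbb E\,\chi_X(\mu)$. For every finite $Y$,
\[\liminf_{Z\to Y}\frac{F(Z)-F(Y)}{d(Y,Z)}=1-2V(Y).\]
\end{corollary}
\begin{proof}
Support for insertion at $t^+$ is right-continuous in $t$. Hence Lemmas \ref{lem:upper} and \ref{lem:lower} give
\[\frac{d(Y^{\mu,h},X)-d(Y,X)}{h}\longrightarrow1-2\chi_X(\mu)\qquad(h\downarrow0).\]
In particular $\chi$ is jointly measurable. Dominated convergence shows that the lower limit is at most $1-2V(Y)$. Conversely, let $\delta=d(Y,Z)$ be small. Use Lemma \ref{lem:lower} when $\rho(Y,X)>\delta$ and the triangle inequality otherwise. This gives
\[F(Z)-F(Y)\ge\bigl(1-2V(Y)-2\,\mathbb P(\rho(Y,X)\le\delta)\bigr)\delta,\]
and the probability tends to zero with $\delta$.
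\end{proof}

\subsection{Testing the condition}

To count votes we only need to know which partners each individual bar can have. No enumeration of optimal matchings is required.

\begin{theorem}\label{thm:test}
For finite diagrams, $V(Y)$ and a move attaining it can be computed with
\[O\Bigl(\sum_i(1+\#Y+\#X_i)^3+n\log n\Bigr)\]
arithmetic operations. In particular, local minimality is decidable in polynomial time for rational input.
\end{theorem}
\begin{proof}
Fix $i$, and pad both $Y$ and $X_i$ with empty bars to size $\#Y+\#X_i$. Optimal matchings correspond to assignments of maximum overlap, and a bar is unmatched when it is assigned an empty bar. The Hungarian algorithm finds an optimal assignment and an optimal dual solution in cubic time. The optimal assignments are exactly the perfect matchings of the graph of tight edges. A tight edge lies in one of them if and only if it lies in the computed assignment or on an alternating cycle. One computation of strongly connected components decides this for all edges.

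We now know the possible partners of every bar, and hence which extensions and trims $X_i$ supports. It supports insertion at $t^+$ exactly when $t$ lies in the union of the intervals $[a,b)$ over the bars $(a,b)\in X_i$ that can be left unmatched. One sweep through $E$ finds the largest total weight of these unions at a point.
\end{proof}

\subsection{Diagrams with infinitely many points}

For infinite diagrams, local minimality can encode global minimality. Let $Y,X_1,\dots,X_N$ be finite. After an affine change of coordinate, suppose that all their endpoints lie in $(1,2)$. Write $X^\infty=\bigcup_{k\ge0}2^{-k}X$.

\begin{proposition}
With respect to the population $X_1^\infty,\dots,X_N^\infty$, the largest vote at $Y^\infty$ equals $V(Y)$. The diagram $Y^\infty$ is a local minimum for this population if and only if $Y$ is a median of $X_1,\dots,X_N$.
\end{proposition}
\begin{proof}
Bars in different blocks $(2^{-k},2^{1-k})$ have disjoint closures. Removing pairs of such bars from an optimal matching preserves optimality and loses no support. Votes can therefore be computed block by block, which proves the first claim.

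If $Y$ is not a median, Lemma \ref{lem:snap} gives a better diagram $Z$ with endpoints in $(1,2)$. Replacing $2^{-k}Y$ by $2^{-k}Z$ lowers the cost, and is an arbitrarily small change for large $k$. Conversely, given any diagram, replace each bar by its nonempty intersections with the blocks. This does not increase the total length or decrease the maximum overlap with any $X_i^\infty$. The cost of the result has the form $\sum_k2^{-k}F(Z_k)$. So if $Y$ is a median then $Y^\infty$ is a global minimum.
\end{proof}

Applied to \eqref{eq:example}, this gives a diagram with largest vote $1/3$ that is not a local minimum. The finiteness hypothesis in Theorem \ref{thm:main} therefore cannot be dropped.

\section{Finding a local minimum}

From now on the $X_i$ are finite and the weights are equal.

\subsection{A descent algorithm}

\begin{proposition}\label{prop:descent}
Let $\gamma$ be the least gap between points of $E$. Let $Y_0$ have at most $n$ bars, with endpoints in $E$. A local minimum of cost at most $F(Y_0)$ can be reached in at most $NF(Y_0)/\gamma$ steps, each taking polynomial time for rational input.
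\end{proposition}
\begin{proof}
Use Theorem \ref{thm:test} to find a move of largest vote. If this vote is at most $1/2$ then we are at a local minimum. Otherwise apply the move until it reaches the next point of $E$. For an insertion at $t^+$, first round $t$ down to $E$, which leaves its supporters unchanged. The vote is at least $(N+1)/(2N)$, so $F$ falls by at least $\gamma/N$ by \eqref{eq:upper}. If there are now more than $n$ bars, apply Lemma \ref{lem:snap}.
\end{proof}

For integer coordinates of polynomial magnitude this algorithm runs in polynomial time. For integer coordinates written in binary, its step places the search for a local minimum in PLS. We prove hardness in two stages.

\subsection{Encoding piecewise linear functions by populations}

Consider variables $s_u\in[0,L_u]$, indexed by $u=1,2,\dots$, with positive integer \emph{widths} $L_u$. There are finitely many, and we put $\Lambda=\sum_uL_u$. A \emph{hinge} is a function
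\begin{equation}\label{eq:hinge}
\max\{0,\ c+s_{u_1}+\dots+s_{u_{r-1}}+\sigma s_{u_r}\},
\end{equation}
where $r\ge1$, $u_1<\dots<u_r$, $\sigma=\pm1$, and $c$ is an integer with $|c|\le\Lambda$. Let $H$ be a sum of $J$ hinges, listed with repetitions. At a vertex of the box $\prod_u[0,L_u]$, the \emph{gain} of $u$ is the one-sided derivative of $H$ as $s_u$ moves into its interval at unit speed. Gains are integers. A vertex is \emph{stable} if no gain is positive.

\begin{lemma}\label{lem:encode}
Put $U=4\Lambda+1$ and $t_u=6Uu$. Let $Y(s)$ be the diagram with bars $y_u(s)=(t_u,\,t_u+4U+s_u)$. In polynomial time one can construct $N=8J+7$ diagrams with integer coordinates for which every local minimum of $F$ is $Y(s)$ for a stable vertex $s$ of $H$.
\end{lemma}
\begin{proof}
Let $A=Y(0)$ and $B=Y(L)$, where $L=(L_u)_u$. Let $A'$ be $A$ together with all the bars $(t_u+4U,\,t_u+4U+L_u)$. Take $3(J+1)$ copies of $B$, $J+1$ copies each of $A$ and $A'$, and $J+2$ empty diagrams. We will add two diagrams for each hinge.

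\emph{Every local minimum $Y$ has the form $Y(s)$.} Since $4(J+1)>N/2$, no move of $Y$ is supported both by $B$ and by one of $A$, $A'$, $\emptyset$. The empty diagram supports every trim, so $B$ supports none. In an optimal matching with $B$, every bar of $Y$ is therefore matched to a bar containing it. Thus $Y$ consists of at most one bar inside each $y_u(L)$.

If there is no bar inside $y_u(L)$, then $B$ and $A$ support insertion at $t_u^+$. So there is one, say $(a,b)$. If $a>t_u+4U$, then $B$ and $A'$ support extension at $a^-$. If $t_u<a\le t_u+4U$, then $B$ and $A$ do. Hence $a=t_u$. Finally, if $b<t_u+4U$, then $B$ and $A$ support extension at $b^+$. It follows that $Y=Y(s)$ for some $s$ in the box.

\emph{The diagrams of a hinge.} For the hinge \eqref{eq:hinge} write $\tau_j=t_{u_j}$. If $\sigma=1$, put
\[x_0=(\tau_1+U,\tau_1+2U),\quad x_j=(\tau_j+2U,\tau_{j+1}+2U)\ \ (0<j<r),\quad x_r=(\tau_r+3U-c,\tau_r+5U).\]
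If $\sigma=-1$, move the right endpoint of $x_{r-1}$ to $\tau_r+5U$ and use $x_r=(\tau_r,\tau_r+3U+c)$ instead. Let $X$ consist of $x_0,\dots,x_r$ and the bars $y_u(0)$ for all $u$ outside the hinge.

We claim that an optimal matching between $Y(s)$ and $X$ pairs $y_u(s)$ with $y_u(0)$ outside the hinge, and pairs $y_{u_j}(s)$ either with $x_{j-1}$ for every $j$ or with $x_j$ for every $j$.

First let $s=0$ and $c=0$. We assign prices to the bars. In $Y(0)$, the bars outside the hinge have price $4U$. Those in the hinge have price $U$, except that $y_{u_r}$ has price $3U$ if $\sigma=-1$. In $X$, the bars $x_1,\dots,x_{r-1}$ have price $U$ and the others have price $0$. The overlap of any pair is at most the sum of its prices. Equality holds exactly for the identical pairs outside the hinge and for consecutive terms of
\[x_0,\ y_{u_1},\ x_1,\ \dots,\ y_{u_r},\ x_r.\]
In particular, when $x_j$ passes over a bar outside the hinge, the overlap is $4U$ and the prices sum to $5U$. The overlap of a matching equals the sum of all prices precisely when it uses only equality pairs and matches every bar of positive price. The two matchings in the claim are the only ones that do so.

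At $s=0$, $c=0$ all overlaps are multiples of $U$. Restoring $s$ and $c$ changes the overlap of any matching by at most $2\Lambda<U/2$. The claim follows for all $s$ and $c$.

The overlap of the first matching is a constant if $\sigma=1$, and a constant plus $s_{u_r}$ if $\sigma=-1$. The overlap of the second exceeds it by $c+s_{u_1}+\dots+s_{u_{r-1}}+\sigma s_{u_r}$. Let $X'=B$ if $\sigma=1$. If $\sigma=-1$, let $X'$ be $B$ with $y_{u_r}(L)$ replaced by $y_{u_r}(0)$. By \eqref{eq:overlap}, $d(Y(s),X)+d(Y(s),X')$ is a constant minus twice the hinge. We add $X$ and $X'$ to the population.

\emph{Stability.} In each $s_u$, the distance from $Y(s)$ to $B$ has slope $-1$, and the distances to $A$, $A'$ and $\emptyset$ have slope $+1$. Therefore
\[NF(Y(s))=\text{constant}+\sum_us_u-2H(s).\]
This function is concave. As $N$ is odd, a local minimum of $F$ is strict, so its parameter $s$ is a vertex. The inward derivative in $s_u$ is $\pm1$ minus twice the gain of $u$. It is nonnegative and the gain is an integer, so the gain is at most $0$.
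\end{proof}

\subsection{PLS-completeness}

At a vertex we read $\xi_u=s_u/L_u$ as a bit. We use two building blocks, and ignore additive constants.

\emph{Polynomials.} Let $Q$ be an integer multilinear polynomial in bits of a common width $L$. There is a sum of hinges whose contribution to each gain equals the change in $Q$ when that bit is flipped. To see this, order the variables of each monomial by index and use
\[-\xi_1\cdots\xi_r=-1+\sum_{j=1}^r\xi_1\cdots\xi_{j-1}(1-\xi_j)\]
to remove negative coefficients. Represent $\xi_1\cdots\xi_r$ and $\xi_1\cdots\xi_{r-1}(1-\xi_r)$ respectively by
\[\max\{0,s_1+\dots+s_r-(r-1)L\}\quad\text{and}\quad\max\{0,s_1+\dots+s_{r-1}-s_r-(r-2)L\}.\]
Each of these hinges equals $L$ times its product at the vertices and is affine along the edges of the box. The number of hinges is at most the degree of $Q$ times the sum of the absolute values of its coefficients.

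\emph{Links.} A link joins a \emph{head} $s_0$ of width $\lambda L$ to $\lambda$ \emph{tails} $s_1,\dots,s_\lambda$ of width $L$. It is the function $|s_0+s_1+\dots+s_\lambda-\lambda L|$. Up to a constant it is a sum of hinges, since $|t|=2\max\{0,t\}-t$ and each $L_u-s_u$ is a hinge. It contributes $+1$ to the gain of a tail whose bit differs from the head, and $-1$ to the gain of any other tail. It contributes at least $-1$ to the gain of the head, and $+1$ if every tail differs from the head.

\begin{theorem}\label{thm:pls}
Finding a local minimum of $F$ is PLS-complete for populations consisting of an odd number of equally weighted finite diagrams with integer coordinates written in binary.
\end{theorem}
\begin{proof}
We reduce from the PLS-complete problem \textsc{Flip} \cite{JPY}. Given a Boolean circuit with $m$ outputs, it asks for an input such that no change of one input bit makes the output lexicographically larger. By Lemma \ref{lem:encode} it is enough to construct $H$ so that every stable vertex yields such an input. The variables will lie in layers of decreasing width. A candidate solution passes down through the layers, and any improvement to it would have to pass back up.

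\emph{Records and words.} Assume that gates have fan-in at most two and that the outputs are distinct gates. A \emph{record} $z\in\{0,1\}^P$ assigns values to all inputs and gates, with the $m$ outputs listed first. It is \emph{valid} if it violates no gate. Construct a circuit $S$ that maps a valid record to the valid record of an improving neighbor, if there is one, and otherwise to itself. Let $S$ have $G$ gates in topological order, the last $P$ being its outputs.

A \emph{word} has $P+G$ bits: a record, followed by one slot for each gate of $S$. Let $o^0$ be a fixed valid record padded with zeros. For a record $z$, a word $e$ and $1\le j\le m$, put
\[\pi_j(z,e)=\#\{\text{gates violated by }z\}+\#\{i<j:z_i\ne e_i\}+(1-z_j).\]
This nonnegative integer vanishes exactly when $z$ is valid, agrees with $e$ before position $j$, and has $z_j=1$.

\emph{The variables.} Set
\[T=m+G,\qquad K=3P+1,\qquad C=P+G+2mK+1,\qquad\lambda=C+1.\]
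There are layers $k=1,\dots,T+1$, and every variable in layer $k$ has width $\lambda^{T+1-k}$. The indices $j$ and $\ell$ range over $1\le j\le m$ and $1\le\ell\le\lambda$. Layer $k$ contains input words $e^{k,\ell}$; in layer $1$ these are constants equal to $o^0$. For $k\le T$ it also contains an output word $o^k$, flag bits $q^{k,j}$, stored records $z^{k,j}$ and relay records $p^{k,j,\ell}$. In the last layer, $p^{T+1,j,\ell}$ is another name for the last $P$ bits of $e^{T+1,\ell}$.

\emph{The function.} For $k\le m$, let $\Phi_k(e)=e$ if $q^{k,k}=0$. If $q^{k,k}=1$, let $\Phi_k(e)$ be $e$ with its record overwritten by $z^{k,k}$. For $k=m+g$, let $\Phi_k(e)$ be $e$ with slot $g$ overwritten by the value of gate $g$ of $S$, computed from $e$. Writing $\ham$ for Hamming distance, define for $k\le T$
\[Q_k=\sum_\ell\Bigl(-\ham\bigl(o^k,\Phi_k(e^{k,\ell})\bigr)+\sum_j\Bigl[Kq^{k,j}\bigl(1-2\pi_j(z^{k,j},e^{k,\ell})\bigr)-2\ham\bigl(p^{k,j,\ell},q^{k,j}z^{k,j}\bigr)\Bigr]\Bigr).\]
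Let $H$ be the sum of the hinges representing the $Q_k$ and of the following links, for each $k\le T$ and each bit position $i$:
\begin{itemize}
\item $C$ copies of the link with head $o^k_i$ and tails $e^{k+1,1}_i,\dots,e^{k+1,\lambda}_i$;
\item for each $j$, one link with head $z^{k,j}_i$ and tails $p^{k+1,j,1}_i,\dots,p^{k+1,j,\lambda}_i$.
\end{itemize}
Each $Q_k$ is a sum of polynomially many functions of at most four bits, with polynomially bounded integer values. So $H$ has polynomially many hinges, and the widths have polynomially many digits.

\emph{Stable vertices.} At a stable vertex the following hold, the first for $k\le T+1$ and the others for $k\le T$.
\begin{enumerate}
\item[(a)] $e^{k,\ell}=o^{k-1}$. For $k\ge2$, a wrong bit would gain $C$ from its links to $o^{k-1}$. It would lose at most $P+G+2mK$ from $Q_k$ if $k\le T$, and at most $m$ from other links if $k=T+1$.
\item[(b)] $o^k=\Phi_k(o^{k-1})$. By (a), a wrong bit would gain $\lambda$ from $Q_k$ and lose at most $C$ from links.
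\item[(c)] $p^{k,j,\ell}=q^{k,j}z^{k,j}$. A wrong bit would gain $2$ from $Q_k$, and it lies in at most one link.
\item[(d)] $q^{k,j}=1$ if and only if $\pi_j(z^{k,j},o^{k-1})=0$. By (a), a wrong flag would gain at least $\lambda K$ from the terms with coefficient $K$. It would lose at most $3P\lambda$ from the Hamming terms, and it lies in no link.
\end{enumerate}
By (a) and (c) the relays do not depend on $\ell$, so we write them as $p^{k,j}$.
\begin{enumerate}
\item[(e)] If $q^{k,j}=0$ then $z^{k,j}=p^{k+1,j}$. In this case $Q_k$ does not depend on $z^{k,j}$, and a wrong bit would gain $1$ from its only link.
\end{enumerate}

Let $\zeta$ be the record in $o^m$. By (b) and (d), the record in each $o^k$ is valid, and layer $k\le m$ leaves the positions before $k$ unchanged. Later layers leave the whole record unchanged. Thus $o^k$ agrees with $\zeta$ in its first $\min\{k,m\}$ positions. The layers after $m$ evaluate $S$, so $p^{T+1,j}=S(\zeta)$ for every $j$.

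Suppose that the input recorded in $\zeta$ has an improving neighbor. Let $j\le m$ be the first position at which $S(\zeta)$ and $\zeta$ differ, so that $S(\zeta)_j=1$ and $\zeta_j=0$. Call a record \emph{good} if it is valid, agrees with $\zeta$ before position $j$, and has a $1$ in position $j$. For $k\ge j$, a record $z$ is good exactly when $\pi_j(z,o^{k-1})=0$.

The relay $p^{T+1,j}$ is good. Suppose that $p^{k+1,j}$ is good, with $j\le k\le T$. If $q^{k,j}=0$, then $z^{k,j}$ is good by (e), contradicting (d). Hence $q^{k,j}=1$, and $p^{k,j}=z^{k,j}$ is good by (c) and (d). Descending to $k=j$, we find that $q^{j,j}=1$ and that $z^{j,j}$ is good. By (b) this gives $\zeta_j=o^j_j=1$, a contradiction. So $\zeta$ records a solution of \textsc{Flip}.
\end{proof}

\section{Approximating the global median}

Computing a median exactly is NP-hard already for $N=3$. To see this, translate three planar point sets of equal size far above the diagonal. A median must then match perfectly with each of them, so it partitions the data into triples. The least sum of $\ell_1$ distances from a point to a triple is half the $\ell_1$ perimeter of the triple. Minimizing the total perimeter is NP-hard \cite{CKW}. We show that any fixed relative accuracy can nevertheless be reached in polynomial time when $N$ is fixed.

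We will represent matchings by flows on a grid, and round the flow that crosses each side of a square. For $g,g'\in\Z^L$ with equal sums, put
\[D(g,g')=\sum_j\Bigl|\sum_{i\le j}(g_i-g'_i)\Bigr|.\]
This is the cost of the integer flow along a row of $L$ lattice points that converts $g$ into $g'$.

\begin{lemma}\label{lem:net}
For positive integers $L,\beta,\kappa$ there is an explicit set $\mathcal G_L\subset\Z^L$ of size at most $(\beta+1)^216^\kappa$ with the following property. Every $g\in\Z^L$ with $\|g\|_1\le\beta$ has a rounding $\hat g\in\mathcal G_L$ with the same sum such that
\[\|\hat g\|_1\le\|g\|_1\qquad\text{and}\qquad D(g,\hat g)\le2L\|g\|_1/\kappa.\]
\end{lemma}
\begin{proof}
The zero vector rounds to itself. Next let $g\ge0$ consist of $k\ge1$ units placed at positions in $\{0,\dots,L-1\}$. Split the units, from left to right, into groups of $\lceil k/\kappa\rceil$, the last possibly smaller. There are at most $\kappa$ groups. Move each group to the position of its first unit. At most $k/\kappa$ units move in each group and the spans of the groups sum to at most $L$, so this costs at most $kL/\kappa$. Then round each position down to a multiple of $\lceil L/\kappa\rceil$, at a further cost of at most $kL/\kappa$.

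The result is determined by $k$ and by the nondecreasing sequence of positions of the groups. There are at most $\kappa$ available positions, so for each $k$ there are at most $4^\kappa$ such sequences. For general $g$, round the positive and negative parts separately and subtract.
\end{proof}

\begin{theorem}\label{thm:ptas}
Let $X_1,\dots,X_N$ be equally weighted diagrams with rational coordinates and $n\ge2$ bars in total, and let $0<\varepsilon\le1$ be rational. A deterministic algorithm finds a diagram $Y$ with $F(Y)\le(1+\varepsilon)\min F$ in time $(n/\varepsilon)^{O(N/\varepsilon)}$ times a polynomial in the input length.
\end{theorem}
\begin{proof}
We work with the total cost $NF$ and write $\OPT$ for its minimum. It is enough to obtain the ratio $1+O(\varepsilon)$.

\emph{A grid of polynomial size.} Let $\alpha=\min_iNF(X_i)$. Averaging the triangle inequality over $i$ gives $\OPT\le\alpha\le2\,\OPT$. We may assume that $\alpha>0$. Round all endpoints down to multiples of $\varepsilon\alpha/n$, and discard the bars that collapse. The total cost of any diagram changes by at most $2\varepsilon\alpha\le4\varepsilon\,\OPT$. After rescaling, the coordinates are integers and the optimum is at most $3n/\varepsilon$.

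Put $\beta=\lceil6n/\varepsilon\rceil$. Shorten every gap between consecutive endpoints that exceeds $\beta+1$ to length $\beta+1$. A difference of two endpoints is preserved if it is at most $\beta$ either before or after shortening. Hence the same is true of the total cost of a diagram with endpoints in $E$. By Lemma \ref{lem:snap}, it suffices to find a $(1+\varepsilon)$-approximation for the shortened instance. We now write $\OPT$ for its optimum. After translation its coordinates lie in $\{0,\dots,R-1\}$, where $R=O(n^2/\varepsilon)$ is a power of two.

\emph{Flows.} Orient the edges of the lattice $\Z^2$ rightwards and upwards. Let $X_i(x)$ be the multiplicity of the lattice point $x$ in $X_i$. Call integer flows $f_1,\dots,f_N$ \emph{feasible} if, at every $x$ strictly above the diagonal,
\[Y(x)=X_i(x)+\operatorname{div}f_i(x)\]
is nonnegative and independent of $i$. There is no condition at other points. The cost of the flows is $\sum_i\|f_i\|_1$.

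This cost is at least $NF(Y)$. Indeed, decompose $f_i$ into unit paths and cycles, and match the common bars of $Y$ and $X_i$ to each other. A path between two bars is at least as long as their $\ell_1$ distance. A path between a bar $x$ and a point on or below the diagonal has length at least $|x|$. Conversely, take a median with endpoints in $E$ and route its least-cost matchings along shortest paths. This gives feasible flows $f^*$ of cost $\OPT$ inside $\{0,\dots,R-1\}^2$.

\emph{The algorithm.} For each shift $t\in\{0,\dots,R-1\}$, take the root cell $\{-t,\dots,2R-1-t\}^2$. Divide it recursively into four equal cells, down to single points. Put $\kappa=\lceil8(1+\log_2R)/\varepsilon\rceil$. A \emph{state} of an $L\times L$ cell assigns a vector in $\mathcal G_L$ to each of its four sides and each $i$. This vector prescribes $f_i$ on the $L$ edges crossing that side.

For each cell and state we store at most one system of flows on the internal edges of the cell. Together with the prescribed values, it must be feasible at every point of the cell. For a single point we check this directly. For a larger cell we try all quadruples of stored entries of its children. We require that they agree on shared sides, and that their sums on each outer side agree with the given state for every $i$. We glue the four entries together. On each outer side and for each $i$, we then add a flow along the adjacent row or column of the cell that converts the vector supplied by the children into the prescribed one. This leaves all divergences unchanged, and increases the cost by at most the distance $D$ between the two vectors. We store the cheapest result.

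The output is the diagram given by the cheapest entry for the zero state of the root, over all shifts. Each cell has at most $((\beta+1)^216^\kappa)^{4N}=(n/\varepsilon)^{O(N/\varepsilon)}$ states, which gives the running time.

\emph{The cost.} Give each cell the state obtained by rounding $f^*$ on its sides as in Lemma \ref{lem:net}. Cells sharing a side receive the same vectors there. Single points receive the exact values, and the root receives zero. Rounding preserves sums, so the algorithm considers each of the corresponding gluings. Rounding also does not increase the cost on a shared side. By induction from the leaves, the entry at the root costs at most $\OPT$ plus the sum of the conversion costs for these states.

By the triangle inequality for $D$, the conversion cost on a side is at most the rounding error of that side plus the errors of its two halves. Each rounding error is charged at most four times in this way. For a power of two $L\le R$, a given edge crosses a side of length $L$ for a fraction $1/L$ of the shifts. No flow of $f^*$ crosses the sides of the root. The average of the total conversion cost over the shifts is therefore at most
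\[4\sum_{L=1,2,4,\dots,R}\frac{2L}{\kappa}\cdot\frac{\OPT}{L}=\frac{8(1+\log_2R)}{\kappa}\,\OPT\le\varepsilon\,\OPT.\]
Some shift attains this bound.
\end{proof}

For fixed $N$ and $\varepsilon$, and integer coordinates of polynomial magnitude, we can follow this algorithm by Lemma \ref{lem:snap} and Proposition \ref{prop:descent}. In polynomial time we obtain an exact local minimum whose cost is within a factor $1+\varepsilon$ of the global minimum.

\section{Discussion and further directions}

The populations in Theorem \ref{thm:pls} grow with the circuit. We do not know whether a local minimum can be found in polynomial time for fixed $N$ and coordinates written in binary, even when $N=3$. In the other direction, the exponent in Theorem \ref{thm:ptas} grows with $N$, and we do not know whether there is a polynomial-time approximation scheme for populations of arbitrary size.

The voting criterion uses the $\ell_1$ ground norm, which allows births and deaths to be moved separately. For other ground norms a point has to be tested in further directions, and the slope contributed by one diagram need not be $\pm1$. It would be useful to have an equally explicit test for the Euclidean ground norm, where the fixed-point method of \cite{SDT} leaves the median untreated.

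\end{document}
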